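\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\pis}{\pi^*}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tvd}[2]{\norm{#1-#2}_{\mathrm{TV}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\clip}{\operatorname{clip}}

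\title{Gradient Anti-Concentration and Mixing Times for the\\ Zigzag Sampler without Refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the canonical Zigzag sampler, which never refreshes its velocity, mixes in polynomial time on every density $\exp(-f)$ on $\R^d$ with $I\preceq\nabla^2f\preceq\kappa I$. It converges in $L^2$ at rate $\Omega(1/(\kappa^{1.5}d))$, and from a warm start it mixes in time $\tilde O(\kappa^3\sqrt d)$.\footnote{Here and below, $\tilde O$ suppresses factors polylogarithmic in $\kappa$, $d$ and the inverse accuracy.} To our knowledge, only qualitative convergence was known for this class of targets, as the existing explicit rates vanish with the refreshment rate. Our main tool is an anti-concentration inequality for the partial derivatives of $f$ along the process. We also determine what refreshment can achieve from a cold start. A suitable rate gives mixing time $\tilde O(\sqrt\kappa+\sqrt d)$, improving on the previous $\tilde O(\sqrt\kappa\,d)$, and no rate does better over starts of this warmness, up to logarithmic factors.
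\end{abstract}

\section{Introduction}

Piecewise deterministic Markov processes are a nonreversible alternative to Metropolis--Hastings algorithms for sampling from a density proportional to $\exp(-f)$. They can be simulated without discretization bias, and they remain exact when gradients are estimated by subsampling data. These properties have made them attractive for large-scale Bayesian inference. One of the best known is the Zigzag sampler \cite{BFR19}. Each coordinate moves at unit speed, and reverses direction at a rate equal to the slope it is currently climbing.

This paper concerns the mixing time of the Zigzag sampler when $f$ is smooth and strongly convex. The process just described is called \emph{canonical}. One may add \emph{refreshment}, meaning velocity changes that ignore the target. Extra flips introduce a tuning parameter and can only increase the asymptotic variance of averages of the position \cite{AL21}, so the canonical process is the natural one to run. However, the quantitative theory for general targets relies on refreshment. The difficulty is that the flip rate of coordinate $i$ vanishes on the hypersurface $\{\partial_if=0\}$, and the motion of the other coordinates may keep the process near this hypersurface.

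\subsection{Previous work}

Even irreducibility of the canonical process is delicate. It was established by Bierkens, Roberts and Zitt \cite{BRZ19}, who also proved exponential ergodicity under tail conditions. Their reachability argument gives no explicit dependence on the dimension or the condition number. More is known for special targets: there is a spectral theory in one dimension \cite{BV22}, and there are scaling limits for Gaussians \cite{BKR22,BKR23}.

Explicit rates for general targets come from hypocoercivity \cite{DMS15,ADNR21,LW22a}. For $\mu$-strongly convex, $L$-smooth $f$ and refreshment rate $\gamma$, Lu and Wang \cite{LW22a} obtain an $L^2$ rate of order $\mu\gamma/(\sqrt L+\gamma)^2$. These analyses use refreshment to equilibrate the velocity, and give nothing at $\gamma=0$. This leaves the following question.

\begin{question}\label{q:main}
Does the canonical Zigzag sampler mix in time polynomial in $d$ and $\kappa=L/\mu$ on every smooth, strongly logconcave target?
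\end{question}

A second gap concerns initialization. An $L^2$ rate gives a mixing time proportional to the logarithm of the warmness, which is of order $d\log\kappa$ for the usual Gaussian initialization. The complexity bound of \cite{LW22b} therefore assumes a warm start. The recent cold-start bound of Lu and Luo \cite{LL26}, namely $O(\kappa d^{1/4}(d\log\kappa+\log\frac1\eps))$ gradient equivalents, pays this factor of $d$.

Table~\ref{tab} summarizes the bounds. It compares guarantees for the Zigzag sampler only; see \cite{CCLZ26} for other high-accuracy samplers, some of which use fewer gradients.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Refreshment}&\textbf{Start}&\textbf{Mixing time}&\textbf{Cost}\\\hline
\cite{BRZ19}&no&any point&not explicit&not explicit\\
This paper&no&warm&$\min(\kappa^3\sqrt d,\kappa^{1.5}d)$&$\min(\kappa^{3.5}\sqrt d,\kappa^2d)$\\
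This paper&no&cold&$\kappa^{1.5}d^2$&$\kappa^2d^{9/4}$\\\hline
\cite{LW22a,LW22b}&yes&warm&$\sqrt\kappa$&$\kappa^2\sqrt d$\\
\cite{LW22a,LL26}&yes&cold&$\sqrt\kappa\,d$&$\kappa d^{5/4}$\\
This paper&yes&cold&$\sqrt\kappa+\sqrt d$&$\kappa d^{1/4}+\sqrt\kappa\,d^{3/4}$\\\hline
\end{tabular}
\caption{Bounds for $\mu=1$, without logarithmic factors. One unit of cost is $d$ partial derivative evaluations. Our costs follow from Proposition~\ref{prop:cost}. We use the original $\pm1$ velocities, whereas \cite{LW22a,LW22b} use Gaussian velocities.}
\label{tab}
\end{table}

\subsection{Our contribution}

We answer Question~\ref{q:main} affirmatively. Theorem~\ref{thm:gap} gives an explicit exponential rate in $L^2$ for the canonical process, assuming only upper and lower bounds on the Hessian. Theorem~\ref{thm:warm} improves the dimension dependence to $\sqrt d$ from a warm start. With refreshment, Theorem~\ref{thm:cold} improves the cold-start bound by a factor between $\sqrt d$ and $d$, and Theorem~\ref{thm:lower} gives a matching lower bound, both up to logarithmic factors.

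\subsubsection{Gradient anti-concentration}

Call coordinate $i$ \emph{stuck} if $|\partial_if|$ is small. A single coordinate can stay stuck, because $\partial_if$ changes at rate $(\nabla^2f\,v)_i$, which may be zero. But the stuck coordinates cannot all hold each other in place. If $J$ is the stuck set, then $\sum_{i\in J}v_i\partial_if$ changes at rate
\[
v_J^\top\nabla^2f\,v_J+v_J^\top\nabla^2f\,v_{J^c}.
\]
The first term is at least $\mu|J|$. The second is linear in the velocities that do flip, so it nearly averages out. Lemma~\ref{lem:anti} turns this observation into an inequality, using a bounded multiplier in the manner of virial estimates for dispersive equations. The inequality takes over the role of refreshment.

\subsubsection{Mixing time analysis}

\paragraph{From velocity to position.} Once the velocity is controlled, we control the position by the method of \cite{DMS15}, first applied to these samplers in \cite{ADNR21}. We keep the shift in its resolvent as a free parameter; a shift by the spectral gap was used for Langevin dynamics in \cite{FLL26}.

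\paragraph{Ignoring irrelevant coordinates.} Keeping all $d$ coordinates unstuck forces a threshold of order $1/d$. To do better, we perturb the position by a small Gaussian and take the Efron--Stein decomposition of the test function in the perturbation. For each component, we apply anti-concentration only to the coordinates on which it depends. The components evolve almost separately on a high-probability set, which we describe using concentration of the gradient \cite{LST20}.

\paragraph{Cold starts.} For reversible chains, faster decay far from equilibrium is captured by average conductance and spectral profiles \cite{LK99,GMT06,CDWY20}. We obtain a similar effect by matching the resolvent shift to the current distance from equilibrium and applying a Nash-type inequality. Nash inequalities were combined with the method of \cite{DMS15}, for unconfined equations, in \cite{BDMMS20}.

\subsection{Discussion}

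We do not know whether our exponents for the canonical process are tight.

\begin{question}
Does the canonical process have a dimension-free $L^2$ rate? Can it match the cold-start mixing time $\tilde O(\sqrt\kappa+\sqrt d)$ of the refreshed process?
\end{question}

\section{Preliminaries}

\subsection{Notation}

Throughout, $f\in C^2(\R^d)$ satisfies $\mu I\preceq\nabla^2f\preceq LI$, has minimizer $x^*$, and has condition number $\kappa=L/\mu$. We write $p=\nabla f$ and $H=\nabla^2f$. Under $\pis$, the position $x$ has density proportional to $e^{-f}$, and the velocity $v$ is independent and uniform on $\{\pm1\}^d$. We also write $\pis$ for the position marginal. Unless stated otherwise, $\E$, $\ip\cdot\cdot$ and $\norm\cdot$ refer to $L^2(\pis)$, and $\norm\cdot_q$ is the $L^q(\pis)$ norm. The Euclidean norm is $|\cdot|$, and $\clip_a$ is the projection of $\R$ onto $[-a,a]$. The letter $C$ denotes universal constants.

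A law $\pi_0$ is \emph{$\beta$-warm} if $d\pi_0/d\pis\le\beta$. A \emph{warm start} has $\beta$ polynomial in $\kappa d$. The \emph{cold start} draws $x\sim N(x^*,L^{-1}I)$ and $v$ uniformly; it is $\kappa^{d/2}$-warm \cite{DCWY19}. In upper bounds we assume $\beta\ge3$ and $\eps\le\frac12$.

Let $F_iv$ be $v$ with its $i$th sign flipped. We use the orthogonal projections
\[
D_ig(x,v)=\tfrac12\big(g(x,v)-g(x,F_iv)\big),\qquad \Pi g(x)=\E_v\,g(x,v),\qquad g^\perp=g-\Pi g.
\]
The Poincar\'e inequality on the hypercube states that $\norm{g^\perp}^2\le\sum_i\norm{D_ig}^2$.

We need one concentration result. Concentration of $|\nabla f|$ with no dependence on $\kappa$ was proved in \cite{LST20}. The sub-Gaussian form below appears in \cite{Neg22,AC24}.

\begin{lemma}\label{lem:conc}
For all $w\in\R^d$, $\E e^{w\cdot p}\le e^{L|w|^2/2}$. Consequently, $\E e^{|p|^2/(4L)}\le2^{d/2}$.
\end{lemma}
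\begin{proof}
By smoothness, $1=\E e^{f(x)-f(x-w)}\ge\E e^{w\cdot p-L|w|^2/2}$. For the second claim, average the first over $w\sim N(0,I/(2L))$.
\end{proof}

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{Zigzag sampler}\label{alg}
\textbf{Input:} Initial state $(x,v)$, refreshment rate $\gamma\ge0$, time $T$.
\begin{algorithmic}[1]
\State Until time $T$, move according to $\dot x=v$, subject to the following jumps.
\State For each $i\in[d]$, at rate $(v_i\partial_if(x))_+$, replace $v$ by $F_iv$.
\State At rate $\gamma$, replace $v$ by a uniform element of $\{\pm1\}^d$.
\end{algorithmic}
\end{algorithm}

The canonical process has $\gamma=0$. Let $\pi_t$ be the law at time $t$ and $P_t$ the semigroup, and write $g_t=P_tg$. Multiplying space and time by $\sqrt\mu$, and dividing $\gamma$ by $\sqrt\mu$, reduces to the case $\mu=1$, $L=\kappa$. \emph{From now on we use this normalization, except in statements that display $\mu$ or $L$.}

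The generator is $\cL+\gamma(\Pi-1)$, where $\cL$ and its adjoint are
\begin{equation}\label{eq:gen}
\cL=v\cdot\nabla-2\sum_i(v_ip_i)_+D_i,\qquad \cL^*=-v\cdot\nabla-2\sum_i(-v_ip_i)_+D_i.
\end{equation}
Thus $\pis$ is stationary, warmness is preserved, and the substitution $v\mapsto-v$ conjugates $P_t$ to its adjoint. Since $(D_iu)^2$ does not depend on $v_i$, we have
\begin{equation}\label{eq:gamma}
\Gamma(u):=\cL(u^2)-2u\cL u=4\sum_i(v_ip_i)_+(D_iu)^2,\qquad
\cE(u):=\tfrac12\E\,\Gamma(u)=\sum_i\E\big[|p_i|(D_iu)^2\big],
\end{equation}
and
\begin{equation}\label{eq:energy}
-\tfrac12\tfrac{d}{dt}\norm{g_t}^2=\cE(g_t)+\gamma\norm{g_t^\perp}^2.
\end{equation}

Call $g$ \emph{regular} if it is a constant plus a compactly supported function that is Lipschitz in $x$. Speeds are bounded, so on a bounded time interval $g_t$ equals that constant outside a compact set. On this set the jump rates are bounded and Lipschitz. Picard iteration of the Duhamel formula around free transport then shows that $g_t$ is bounded and Lipschitz in $(t,x)$, and solves the backward equation almost everywhere. This justifies our product rules and integrations by parts. Inequalities involving time derivatives hold for almost every $t$. Bounds on $\norm{P_tg}$ extend from regular $g$ by approximation in $L^2$.

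\section{Gradient anti-concentration}

The dissipation $\cE$ controls $D_ig$ only where $|p_i|$ is not small. The next lemma bounds the mass that a solution can keep in the remaining region. The subset $S$ and the source $r$ are needed only for Section~\ref{ssec:warm}.

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $S\subseteq[d]$, $0<\delta\le1$, and $J=J(x)=\{i\in S:|p_i(x)|\le\delta\}$. There is a function $M_S(x,v)$ with $|M_S|\le\delta|S|$ and the following property. If $u$ is bounded and Lipschitz in $(t,x)$, and $\partial_tu=\cL u+r$ with $r_t\in L^2(\pis)$, then
\begin{align*}
\E\big[|J|u^2\big]\le{}&2\tfrac{d}{dt}\E\big[M_Su^2\big]+4\kappa\sum_{j=1}^d\E\big[\one_{j\notin J}(D_ju)^2\big]\\
&+4\delta|S|\big(\cE(u)+\norm u\norm r\big)+3\delta\sqrt\kappa\,d^{1/4}|S|^{3/4}\norm u^2.
\end{align*}
\end{lemma}
\begin{proof}
We may assume $S\neq\emptyset$. Set $b=\sqrt\kappa\,(d/|S|)^{1/4}\ge\delta$, and define
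\[
\psi(a)=\clip_\delta(a)-\frac\delta b\clip_b(a),\qquad M_S=-\sum_{i\in S}v_i\psi(p_i).
\]
Then $|\psi(a)|\le\delta(1-|a|/b)_+$, so $|M_S|\le\delta|S|$ and $|a\psi(a)|\le\delta b/4$. By \eqref{eq:gamma},
\begin{equation}\label{eq:virial}
\tfrac{d}{dt}\E[M_Su^2]=\E[u^2\cL^*M_S]-\E[M_S\Gamma(u)]+2\E[M_Sur]
\ge\E[u^2\cL^*M_S]-2\delta|S|\big(\cE(u)+\norm u\norm r\big).
\end{equation}
The level sets of $p_i$ are null because $\partial_ip_i\ge1$. Let $v_J$ denote $v$ with the entries outside $J$ set to zero. By \eqref{eq:gen} and $|Hv|\le\kappa\sqrt d$, almost everywhere
\begin{align}
\cL^*M_S&=\sum_{i\in S}\psi'(p_i)v_i(Hv)_i+2\sum_{i\in S}(-v_ip_i)_+v_i\psi(p_i)\notag\\
&\ge v_J^\top Hv-\frac\delta b\kappa\sqrt{|S|d}-\frac{\delta b|S|}2
=v_J^\top Hv-\frac32\delta\sqrt\kappa\,d^{1/4}|S|^{3/4}.\label{eq:drift}
\end{align}

It remains to bound $\E[u^2v_J^\top Hv]$ from below. Fix $x$ and $v_J$, and let $\E'$ average over the other velocities. For $j\notin J$, we have $\E'[v_ju^2]=2\E'[v_j(D_ju)(u-D_ju)]$, and hence
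\[
|\E'[v_ju^2]|\le2\big(\E'u^2\big)^{1/2}\big(\E'(D_ju)^2\big)^{1/2}.
\]
Young's inequality and $H^2\preceq\kappa H$ now give
\[
\Big|\sum_{j\notin J}(Hv_J)_j\E'[v_ju^2]\Big|
\le\frac{|Hv_J|^2}{2\kappa}\E'u^2+2\kappa\sum_{j\notin J}\E'(D_ju)^2
\le\frac{v_J^\top Hv_J}2\E'u^2+2\kappa\sum_{j\notin J}\E'(D_ju)^2.
\]
Since $v_J^\top Hv=v_J^\top Hv_J+\sum_{j\notin J}(Hv_J)_jv_j$ and $v_J^\top Hv_J\ge|J|$, we obtain
\[
\E[u^2v_J^\top Hv]\ge\tfrac12\E\big[|J|u^2\big]-2\kappa\sum_j\E\big[\one_{j\notin J}(D_ju)^2\big].
\]
Combining this with \eqref{eq:virial} and \eqref{eq:drift} proves the lemma.
\end{proof}

Taking $S=[d]$ bounds the variance in the velocity by the canonical dissipation, up to a time derivative and a small error.

\begin{corollary}\label{cor:micro}
Let $\gamma=0$, $0<\delta\le1$, and let $g$ be regular. Then
\[
\norm{g_t^\perp}^2\le2\tfrac{d}{dt}\E\big[M_{[d]}g_t^2\big]+\Big(\frac{5\kappa}\delta+4\delta d\Big)\cE(g_t)+3\delta\sqrt\kappa\,d\norm{g_t}^2.
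\]
\end{corollary}
\begin{proof}
With $S=[d]$, we have $\sum_j\E[\one_{j\notin J}(D_jg_t)^2]\le\cE(g_t)/\delta$. Since $D_j$ is a contraction for each fixed $x$, it follows that $\norm{g_t^\perp}^2\le\sum_j\norm{D_jg_t}^2\le\cE(g_t)/\delta+\E[|J|g_t^2]$. Apply Lemma~\ref{lem:anti} with $r=0$.
\end{proof}

\section{Mixing time bounds via hypocoercivity}

Our three upper bounds share two steps. The first transfers control from the velocity to the position. Let $\cG=\nabla^*\nabla=-\Delta+p\cdot\nabla$, acting on functions of $x$. We use the following standard consequences of $H\succeq I$; see \cite[Chapters 3--5]{BGL14}.

\begin{fact}\label{fact}
The operator $\cG$ is self-adjoint with core $C_c^\infty$ and has spectral gap at least $1$. On its domain, $\E|\nabla^2h|_F^2\le\norm{\cG h}^2$. If $e^{2t}=3$, then $\norm{e^{-t\cG}w}\le\norm w_{4/3}$.
\end{fact}

For $\theta\ge1$, define $Q_\theta(g)=\ip{\Pi g}{\cG(\theta+\cG)^{-1}\Pi g}$. The following lemma is proved in Appendix~\ref{app:macro}.

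\begin{lemma}\label{lem:macro}
For each $\theta\ge1$ there is a quadratic form $\Theta$ with $|\Theta(g)|\le\norm g^2/\sqrt\theta$ such that, for all $\gamma\ge0$ and regular $g$,
\[
Q_\theta(g_t)\le4\tfrac{d}{dt}\Theta(g_t)+\Big(12+\frac{4\gamma^2}\theta\Big)\norm{g_t^\perp}^2+\frac{8\sqrt{\kappa+\theta}}\theta\,\cE(g_t).
\]
\end{lemma}

If $\E g=0$, the spectral gap gives $\norm{\Pi g_t}^2\le2Q_1(g_t)$. The case $\theta=1$ therefore yields
\begin{equation}\label{eq:macro}
\norm{g_t}^2\le8\tfrac{d}{dt}\Theta(g_t)+(25+8\gamma^2)\norm{g_t^\perp}^2+23\sqrt\kappa\,\cE(g_t).
\end{equation}
The second step converts such inequalities into decay.

\begin{lemma}\label{lem:decay}
Let $\tau>0$ and $\eta\ge0$. Suppose $\Psi$ is locally Lipschitz, $|\Psi(t)|\le\tau(\norm g^2+\eta)$, and
\[
\norm{g_t}^2\le\Psi'(t)+\tau\big(\cE(g_t)+\gamma\norm{g_t^\perp}^2\big)+\eta.
\]
Then $\norm{g_{100\tau}}^2\le\frac1{40}\norm g^2+2\eta$.
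\end{lemma}
\begin{proof}
Integrate over $[0,T]$. By \eqref{eq:energy}, the norm $\norm{g_t}$ is nonincreasing and the term in parentheses integrates to at most $\frac12\norm g^2$. Hence $T\norm{g_T}^2\le\frac52\tau\norm g^2+(2\tau+T)\eta$.
\end{proof}

\subsection{Exponential convergence without refreshment}

\begin{theorem}[Mixing of the canonical Zigzag sampler]\label{thm:gap}
Let $\gamma=0$. For every $g\in L^2(\pis)$ with $\E g=0$,
\[
\norm{P_tg}\le2\exp\Big(-\frac{\sqrt\mu\,t}{C\kappa^{3/2}d}\Big)\norm g.
\]
In particular, from any $\beta$-warm start, $\tvd{\pi_T}{\pis}\le\eps$ for $T=O\big(\mu^{-1/2}\kappa^{3/2}d\log\frac\beta\eps\big)$.
\end{theorem}
\begin{proof}
Insert Corollary~\ref{cor:micro}, with $\delta=1/(150\sqrt\kappa\,d)$, into \eqref{eq:macro}. The coefficient of $\norm{g_t}^2$ on the right is $75\delta\sqrt\kappa\,d=\frac12$, so this term can be absorbed. We obtain
\[
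\norm{g_t}^2\le\Psi'(t)+C\kappa^{3/2}d\,\cE(g_t),\qquad|\Psi(t)|\le C\norm g^2.
\]
By Lemma~\ref{lem:decay}, the norm at least halves over every interval of length $C\kappa^{3/2}d$, which is the first claim. For the second, take an event $A$ and $g=\one_A-\pis(A)$. Then
\begin{equation}\label{eq:tv}
|\pi_T(A)-\pis(A)|=|\ip{d\pi_0/d\pis}{P_Tg}|\le\sqrt\beta\,\norm{P_Tg},
\end{equation}
and the first claim applies.
\end{proof}

\subsection{Faster mixing from a warm start}\label{ssec:warm}

The test functions in \eqref{eq:tv} are bounded, so we may discard events of small probability. This allows the following alternative to Corollary~\ref{cor:micro}, proved in Appendix~\ref{app:warm}.

\begin{proposition}\label{prop:micro}
Let $\gamma=0$ and $\log(2\kappa d)\le\Lambda\le d/\kappa^3$. For every regular $g$ with $|g|\le1$, there is a locally Lipschitz $\Psi$ with $|\Psi(t)|\le C\sqrt d\,(\norm g^2+e^{-\Lambda})$ such that
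\[
\norm{g_t^\perp}^2\le\Psi'(t)+C\kappa^3\sqrt{d\Lambda}\,\cE(g_t)+e^{-\Lambda}.
\]
\end{proposition}

\begin{theorem}\label{thm:warm}
Let $\gamma=0$. From any $\beta$-warm start, $\tvd{\pi_T}{\pis}\le\eps$ for
\[
T=O\Big(\kappa^3\sqrt{\frac d\mu}\,\log^{3/2}\frac{\kappa d\beta}\eps\Big).
\]
\end{theorem}
\begin{proof}
Let $\Lambda=\log(60\kappa d\beta/\eps^2)$. If $\Lambda>d/\kappa^3$, then $\kappa^{3/2}d\le\kappa^3\sqrt{d\Lambda}$ and Theorem~\ref{thm:gap} suffices. Otherwise, let $|g|\le1$ and $\E g=0$. By Proposition~\ref{prop:micro} and \eqref{eq:macro}, Lemma~\ref{lem:decay} applies with $\tau=C\kappa^3\sqrt{d\Lambda}$ and $\eta=25e^{-\Lambda}$. The semigroup preserves both conditions on $g$, so we may iterate. After $\lceil\Lambda\rceil$ rounds, the squared norm is at most $40^{-\Lambda}+52e^{-\Lambda}\le\eps^2/\beta$. We conclude by \eqref{eq:tv}.
\end{proof}

\subsection{Mixing from a cold start with refreshment}

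\begin{theorem}\label{thm:cold}
Let $\gamma>0$. From any $\beta$-warm start, $\tvd{\pi_T}{\pis}\le\eps$ for
\[
T=O\Big(\frac1\gamma\log\frac\beta\eps+\frac{\gamma+\sqrt L}\mu\log\frac{\log\beta}\eps\Big).
\]
In particular, with $\gamma=\sqrt L+\sqrt{\mu d}$, every $\kappa^{d/2}$-warm start, including the cold start, mixes in time $\tilde O((\sqrt\kappa+\sqrt d)/\sqrt\mu)$.
\end{theorem}
\begin{proof}
Let $g(x,v)=\frac12\big(\frac{d\pi_0}{d\pis}(x,-v)-1\big)$. Then $\E g=0$, $\norm g^2\le\beta$, and $\tvd{\pi_t}{\pis}=\norm{g_t}_1\le1$. By approximation, it suffices to bound $\norm{g_T}$ for regular $g$ with $\E g=0$, $\norm g^2\le\beta$ and $\norm g_1\le1$.

Write $w=\Pi g_t$. Splitting the spectrum of $\cG$ at $\theta$, and using Fact~\ref{fact} and H\"older's inequality,
\[
\norm w^2\le2Q_\theta(g_t)+\norm{\one_{\cG\le\theta}\,w}^2,\qquad
\norm{\one_{\cG\le\theta}\,w}^2\le3^\theta\norm w_{4/3}^2\le3^\theta\norm w_1\norm w\le\tfrac12\big(\norm w^2+9^\theta\big).
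\]
Thus $\norm{g_t}^2\le4Q_\theta(g_t)+\norm{g_t^\perp}^2+9^\theta$. By Lemma~\ref{lem:macro} and the inequality $\theta^{-1/2}\le1/\gamma+\gamma/\theta$, Lemma~\ref{lem:decay} applies with
\[
\tau=\tau_\theta:=C\Big(\frac1\gamma+\frac{\gamma+\sqrt\kappa}\theta\Big),\qquad\eta=9^\theta.
\]
Consequently, a bound of $3\cdot9^{\theta+1}$ on the squared norm improves to $3\cdot9^\theta$ in time $100\tau_\theta$. Using this for $\theta=\lceil\log\beta\rceil,\dots,2,1$ brings the squared norm down to $27$ in time
\[
O\Big(\frac{\log\beta}\gamma+(\gamma+\sqrt\kappa)(1+\log\log\beta)\Big).
\]
Finally, by \eqref{eq:macro}, Lemma~\ref{lem:decay} also applies with $\tau=\tau_1$ and $\eta=0$. A further $O(\log\frac1\eps)$ rounds give $\norm{g_T}\le\eps$.
\end{proof}

\section{Mixing time lower bound}

We show that no refreshment rate improves the second claim of Theorem~\ref{thm:cold} by more than logarithmic factors. The $\sqrt d$ term is forced by the bounded speed of each coordinate. The $\sqrt\kappa$ term reflects diffusive motion on anisotropic Gaussians, which was identified through scaling limits in \cite{BKR23}.

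\begin{theorem}\label{thm:lower}
There are universal constants $c,d_0>0$ such that the following hold for $\kappa\ge2$ and $d\ge d_0$, even for the position marginals.
\begin{enumerate}
\item There is an $f$ such that, from the cold start, $\tvd{\pi_T}{\pis}\ge\frac12$ for all $\gamma\ge0$ and $T\le c\sqrt{d/\mu}$.
\item There are a quadratic $f$ and a $2$-warm start such that $\tvd{\pi_T}{\pis}\ge\frac18$ for all $\gamma\ge0$ and $T\le c\sqrt{\kappa/\mu}/\log\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $\phi(0)=\phi'(0)=0$ and $\phi''=\frac32-\frac12\tanh\in[1,2]$. Since $\phi(u)<\phi(-u)$ for $u>0$, the density proportional to $e^{-\phi}$ has mean $a>0$. Its variance is at most $1$. Let $f(x)=\sum_i\phi((Ox)_i)$, where $O$ is orthogonal and $Oe_1=d^{-1/2}(1,\dots,1)$. Then $x^*=0$, while under $\pis$ the coordinate $x_1$ has mean $a\sqrt d$ and variance at most $1$. The process moves $x_1$ by at most $T$. For $T\le a\sqrt d/2$, Chebyshev's inequality shows that the event $\{x_1\ge3a\sqrt d/4\}$ has probability at most $16/(a^2d)$ under $\pi_T$, and at least $1-16/(a^2d)$ under $\pis$.

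For the second claim, let $f(x)=\frac12|x|^2+\frac{\kappa-1}4(x_1+x_2)^2$, and let $\pi_0$ be $\pis$ conditioned on $x_1>0$. Under $\pis$, both $x_1$ and $p_1$ are centered Gaussians, with variances $\frac12(1+\frac1\kappa)$ and $\frac{\kappa+1}2$. Put $u_t=d\pi_t/d\pis\in[0,2]$ and $w=\clip_1(x_1)$. Then $\E w=0$ and $\ip{u_0}w=\E\min(|x_1|,1)\ge\frac12$. Approximating $u_0$ by regular functions with values in $[0,2]$, we have
\[
\big|\tfrac{d}{dt}\ip{u_t}w\big|=|\ip{D_1u_t}{v_1\partial_1w}|
\le\sqrt{\cE(u_t)\,\E\big[|p_1|^{-1}\one_{|p_1|>1}\big]}+\pis(|p_1|\le1).
\]
The expectation is $O(\kappa^{-1/2}\log\kappa)$, and the probability is $O(\kappa^{-1/2})$. Also $\int_0^\infty\cE(u_t)\,dt\le\frac12\norm{u_0}^2=1$, by \eqref{eq:energy} for the adjoint semigroup. Hence
\[
2\tvd{\pi_T}{\pis}\ge\ip{u_T}w\ge\frac12-C\sqrt{\frac{T\log\kappa}{\sqrt\kappa}}-\frac{CT}{\sqrt\kappa},
\]
which is at least $\frac14$ in the stated range of $T$.
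\end{proof}

\begin{thebibliography}{BDMMS20}\small
\bibitem[AC24]{AC24} J. Altschuler and S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.
\bibitem[ADNR21]{ADNR21} C. Andrieu, A. Durmus, N. N\"usken, and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.}, 2021.
\bibitem[AL21]{AL21} C. Andrieu and S. Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.}, 2021.
\bibitem[BDMMS20]{BDMMS20} E. Bouin, J. Dolbeault, S. Mischler, C. Mouhot, and C. Schmeiser. Hypocoercivity without confinement. \emph{Pure Appl. Anal.}, 2020.
\bibitem[BFR19]{BFR19} J. Bierkens, P. Fearnhead, and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 2019.
\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
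\bibitem[BKR22]{BKR22} J. Bierkens, K. Kamatani, and G. Roberts. High-dimensional scaling limits of piecewise deterministic sampling algorithms. \emph{Ann. Appl. Probab.}, 2022.
\bibitem[BKR23]{BKR23} J. Bierkens, K. Kamatani, and G. Roberts. Scaling of piecewise deterministic Monte Carlo for anisotropic targets. Preprint, 2023.
\bibitem[BRZ19]{BRZ19} J. Bierkens, G. Roberts, and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.}, 2019.
\bibitem[BV22]{BV22} J. Bierkens and S. Verduyn Lunel. Spectral analysis of the zigzag process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2022.
\bibitem[CCLZ26]{CCLZ26} F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\bibitem[CDWY20]{CDWY20} Y. Chen, R. Dwivedi, M. Wainwright, and B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. \emph{JMLR}, 2020.
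\bibitem[DCWY19]{DCWY19} R. Dwivedi, Y. Chen, M. Wainwright, and B. Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{JMLR}, 2019.
\bibitem[DMS15]{DMS15} J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 2015.
\bibitem[FLL26]{FLL26} Z. Fan, B. Li, and J. Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. Preprint, 2026.
\bibitem[GMT06]{GMT06} S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.}, 2006.
\bibitem[LK99]{LK99} L. Lov\'asz and R. Kannan. Faster mixing via average conductance. \emph{STOC}, 1999.
\bibitem[LL26]{LL26} J. Lu and Y. Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.
\bibitem[LST20]{LST20} Y. T. Lee, R. Shen, and K. Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. \emph{COLT}, 2020.
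\bibitem[LW22a]{LW22a} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 2022.
\bibitem[LW22b]{LW22b} J. Lu and L. Wang. Complexity of zigzag sampling algorithm for strongly log-concave distributions. \emph{Stat. Comput.}, 2022.
\bibitem[Neg22]{Neg22} J. Negrea. \emph{Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference}. PhD thesis, University of Toronto, 2022.
\end{thebibliography}

\appendix

\section{From velocity to position}\label{app:macro}

\begin{proof}[Proof of Lemma~\ref{lem:macro}]
We drop the subscript $t$. Define
\[
h=(\theta+\cG)^{-1}\Pi g,\qquad\Theta(g)=\ip g{v\cdot\nabla h},\qquad Q=Q_\theta(g)=\theta\norm{\nabla h}^2+\norm{\cG h}^2.
\]
Since $Q\le\norm g^2$, we have $|\Theta(g)|\le\norm g\norm{\nabla h}\le\norm g^2/\sqrt\theta$.

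Let $j=\Pi(vg)$, so that $\norm j\le\norm{g^\perp}$ by Bessel's inequality. By \eqref{eq:gen}, $\partial_t\Pi g=-\nabla^*j$. The time derivative of $h$ therefore contributes $-\ip j{\nabla(\theta+\nabla^*\nabla)^{-1}\nabla^*j}\ge-\norm{g^\perp}^2$ to $\frac{d}{dt}\Theta$. Thus
\[
\tfrac{d}{dt}\Theta\ge\ip g{\cL^*(v\cdot\nabla h)}-\gamma\norm{g^\perp}\sqrt{Q/\theta}-\norm{g^\perp}^2.
\]
The following computations hold for $h\in C_c^\infty$, and extend to the domain of $\cG$ by the bounds they provide. From \eqref{eq:gen},
\[
\cL^*(v\cdot\nabla h)=\cG h-\sum_{i\ne k}v_iv_k\partial_{ik}h-\sum_iv_i|p_i|\partial_ih.
\]
The first term has inner product $Q$ with $g$. The second has mean zero in $v$, and norm at most $\sqrt{2Q}$ by Fact~\ref{fact}. The inner product of the third sum with $g$ is $\sum_i\ip{D_ig}{v_i|p_i|\partial_ih}$. Its absolute value is at most $\sqrt{\cE(g)W}$, where $W=\sum_i\E[|p_i|(\partial_ih)^2]$.

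To bound $W$, integrate by parts to get $\E[p_i^2w^2]=\E[H_{ii}w^2+2p_iw\,\partial_iw]$. This implies $\E[p_i^2w^2]\le2\kappa\E w^2+4\E(\partial_iw)^2$. Taking $w=\partial_ih$ and applying Cauchy--Schwarz,
\[
W\le\norm{\nabla h}\big(2\kappa\norm{\nabla h}^2+4\norm{\cG h}^2\big)^{1/2}\le\frac{2\sqrt{\kappa+\theta}}\theta\,Q.
\]
Altogether,
\[
\tfrac{d}{dt}\Theta\ge Q-\sqrt Q\,\bigg(\sqrt2\norm{g^\perp}+\frac\gamma{\sqrt\theta}\norm{g^\perp}+\Big(\frac{2\sqrt{\kappa+\theta}}\theta\cE(g)\Big)^{1/2}\bigg)-\norm{g^\perp}^2.
\]
Applying $a\sqrt Q\le Q/4+a^2$ to each of the three products finishes the proof.
\end{proof}

\section{Velocity bounds for bounded test functions}\label{app:warm}

We prove Proposition~\ref{prop:micro}. Let $c\in(0,1)$ be a small universal constant, chosen at the end. The constants $C$ in this appendix do not depend on $c$. Set
\[
\rho=\frac c{\sqrt d},\qquad s=\frac{c\rho}{\kappa\sqrt\Lambda},\qquad\delta=\frac{cs}\kappa.
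\]

\subsection{Freezing the flip rates}

Let $z\sim N(0,s^2I)$ and $\bar f(y)=\E_zf(y+z)$. Then $I\preceq\nabla^2\bar f\preceq\kappa I$. Let $\bar\pi\propto e^{-\bar f}$, and let $\bar\cL$ be the canonical generator for $\bar f$, acting on $(y,v)$. We work on the product space where $y\sim\bar\pi$, $z$ and $v$ are independent. Expectations and norms of functions of $(y,z,v)$ refer to this space. Write
\[
x=y+z,\qquad p=\nabla f(x),\qquad\bar p=\nabla\bar f(y),\qquad U(y,z,v)=g_t(y+z,v).
\]
Then $|U|\le1$, $\nabla_yU=\nabla_zU$, and
\begin{equation}\label{eq:frozen}
\partial_tU=\bar\cL U+R,\qquad R=-2\sum_j\big((v_jp_j)_+-(v_j\bar p_j)_+\big)D_jU.
\end{equation}
Define a good event, and an error term for its complement, by
\[
\Omega=\Big\{|p|\le\frac1{2s},\ \max_j|p_j-\bar p_j|\le\frac\rho2\Big\},\qquad
\zeta=\E\big[(1+|p|+|\bar p|)^2\one_{\Omega^c}\big].
\]

\begin{lemma}\label{lem:good}
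For small $c$, we have $\zeta\le C\kappa d\,e^{-\Lambda/c}$. Moreover, every nonnegative function $G(x,v)$ satisfies $\E[\one_\Omega G]\le3\E_{\pis}G$ and $\E_{\pis}G\le2\E G$.
\end{lemma}
\begin{proof}
We have $f\le\bar f\le f+a$, where $a=\kappa s^2d/2\le c^4$. Hence $e^{-a}\le d\bar\pi/d\pis\le e^a$. The density $q$ of $x$ relative to $\pis$ is therefore within a factor $e^a$ of $\E_ze^{f(x)-f(x-z)}$. This expectation is at least $e^{-a}$ by Jensen's inequality, and at most $e^{s^2|p|^2/2}$ by convexity of $f$. So $\frac12\le q\le2e^{s^2|p|^2/2}$, which gives both comparisons.

Since $s^2/2\le1/(8\kappa)$, Lemma~\ref{lem:conc} and the upper bound on $q$ give
\[
\Pr\big[|p|>1/(2s)\big]\le2^{1+d/2}e^{-1/(32\kappa s^2)}=2^{1+d/2}e^{-\kappa d\Lambda/(32c^4)}.
\]
For fixed $y$, the variable $p_j$ is a $\kappa$-Lipschitz function of $z$ with mean $\bar p_j$. By Gaussian concentration, the second condition in $\Omega$ fails with probability at most $2d\,e^{-\Lambda/(8c^2)}$. As $\Lambda\ge\log(2\kappa d)$, it follows that $\Pr[\Omega^c]\le e^{-2\Lambda/c}$ for small $c$.

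Finally, $|p|\le|\nabla f(y)|+\kappa|z|$ and $\kappa^2s^2d\le1$. Lemma~\ref{lem:conc}, applied to $f$ and to $\bar f$, thus gives $\E(1+|p|+|\bar p|)^4\le C(\kappa d)^2$. The bound on $\zeta$ follows by Cauchy--Schwarz.
\end{proof}

Let $E_j$ average over $z_j$, and let $\chi_j=1-E_j$. Abbreviate $\cE=\cE(g_t)$, and define
\begin{gather*}
\cV=\sum_j\norm{D_jU}^2,\qquad\cN=\sum_j\norm{\chi_jU}^2,\qquad\bar\cE=\sum_j\E\big[|\bar p_j|(D_jU)^2\big],\\
\cF=\sum_j\E\big[\one_{|\bar p_j|>\rho}(D_jU)^2\big],\qquad\cA=\sum_j\norm{E_jD_jU}^2.
\end{gather*}
By Lemma~\ref{lem:good}, $\norm{g_t^\perp}^2\le2\cV$, so our goal is to bound $\cV$.

\begin{lemma}\label{lem:basic}
The following estimates hold:
\begin{gather*}
\bar\cE\le3\cE+\rho\cV+d\zeta,\qquad\norm R^2\le c^2\cV+4d\zeta,\qquad s^2\sum_j\norm{\bar p_jD_jU}^2\le\cV+\zeta,\\
\cF\le\frac6\rho\cE+d\zeta,\qquad\cA\le\frac6\delta\cE+\frac{2c}\kappa\cV+2d\zeta.
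\end{gather*}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:good} gives $\sum_j\E[\one_\Omega|p_j|(D_jU)^2]\le3\cE$. On $\Omega$, we have
\[
|\bar p_j|\le|p_j|+\frac\rho2\le\frac1s,\qquad\one_{|\bar p_j|>\rho}\le\frac{2|p_j|}\rho,\qquad R^2\le\rho^2d\sum_j(D_jU)^2.
\]
On $\Omega^c$, we use $|D_jU|\le1$ and $R^2\le4d|p-\bar p|^2$. This proves the first four estimates.

For the last one, fix every variable except $z_j$. Since $\partial_jp_j\ge1$, the set $\{z_j:|p_j|\le\delta\}$ is an interval of length at most $2\delta$, and has Gaussian measure at most $\delta/s=c/\kappa$. Splitting $D_jU$ along this set and applying Cauchy--Schwarz,
\[
(E_jD_jU)^2\le2E_j\big[\one_{|p_j|>\delta}(D_jU)^2\big]+\frac{2c}\kappa E_j(D_jU)^2.
\]
Now take expectations, sum over $j$, and use $\sum_j\E[\one_{|p_j|>\delta}(D_jU)^2]\le3\cE/\delta+d\zeta$.
\end{proof}

\subsection{Anti-concentration for each component}

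\begin{lemma}\label{lem:V}
There is a locally Lipschitz $\Psi_1$ with $|\Psi_1|\le\sqrt d\,\norm U^2$ such that
\[
\cV\le2\Psi_1'+C\Big(c\cV+c\cN+\frac\kappa\delta\cE+\kappa d^2\zeta\Big).
\]
\end{lemma}
\begin{proof}
For $S\subseteq[d]$, let $U_S=\prod_{i\in S}\chi_i\prod_{j\notin S}E_j\,U$, and define $R_S$ in the same way. For each $(y,v)$, these components are orthogonal in $z$. They satisfy $\chi_iU=\sum_{S\ni i}U_S$, so $\cN=\sum_S|S|\norm{U_S}^2$. Since $\bar\cL$ does not involve $z$, \eqref{eq:frozen} gives
\[
\partial_tU_S=\bar\cL U_S+R_S.
\]
For each $z$, apply Lemma~\ref{lem:anti} to $U_S$, with potential $\bar f$, subset $S$ and threshold $\rho$. Then average over $z$ and sum over $S$. The left-hand sides add up to
\[
\cN_0:=\sum_i\E\big[\one_{|\bar p_i|\le\rho}(\chi_iU)^2\big].
\]
On the right, $\one_{j\notin J}\le\one_{j\notin S}+\one_{|\bar p_j|>\rho}$, so the terms containing $\one_{j\notin J}$ add up to at most $4\kappa(\cA+\cF)$. Also $\sum_S|S|\norm{U_S}\norm{R_S}\le\sqrt{d\cN}\,\norm R$. With $\Psi_1=\sum_S\E[M_SU_S^2]$, we have $|\Psi_1|\le\rho d\norm U^2$ and
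\[
\cN_0\le2\Psi_1'+4\kappa(\cA+\cF)+4\rho d\,\bar\cE+4\rho\sqrt{d\cN}\,\norm R+3\rho\sqrt\kappa\,d^{1/4}\cN.
\]
Next, $\norm{D_jU}^2=\norm{E_jD_jU}^2+\norm{\chi_jD_jU}^2$. Splitting the last term according to whether $|\bar p_j|\le\rho$, which depends only on $y$, gives $\cV\le\cA+\cF+\cN_0$. The claim now follows from Lemma~\ref{lem:basic}, using $\rho\sqrt d=c$, $\rho d\le1/\rho\le1/\delta$, and $\kappa^2\le d$.
\end{proof}

\subsection{Transport converts position dependence into velocity dependence}

\begin{lemma}\label{lem:N}
There is a locally Lipschitz $\Psi_2$ with $|\Psi_2|\le\sqrt d\,\norm U^2$ such that
\[
\cN\le2\Psi_2'+C\big(\cV+\sqrt d\,\cE+d^2\zeta\big).
\]
\end{lemma}
\begin{proof}
Let $\mathsf h_k$ be the orthonormal Hermite polynomials for $N(0,s^2)$, so that $\mathsf h_k'=\frac{\sqrt k}s\mathsf h_{k-1}$. Let $B_i$ act on the variable $z_i$ by $B_i\mathsf h_0=0$ and $B_i\mathsf h_k=\frac s{\sqrt k}\mathsf h_{k-1}$ for $k\ge1$. Then
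\begin{equation}\label{eq:B}
\ip{\partial_{z_i}w}{B_iw}=\norm{\chi_iw}^2,\qquad\norm{B_iw}\le s\norm{\chi_iw},
\end{equation}
and $B_i$ commutes with all operators in $(y,v)$. Put $a_i=v_iD_i$, which is a contraction, and define $\Psi_2=\sum_i\ip{a_iU}{B_iU}$. Then $|\Psi_2|\le sd\norm U^2$.

By \eqref{eq:gen}, $\bar\cL=A-K$, where
\[
A=v\cdot\nabla_y-\sum_j\bar p_ja_j\ \text{ is antisymmetric},\qquad K=\sum_j|\bar p_j|D_j\ \text{ is symmetric}.
\]
We estimate the contributions of $A$, $K$ and $R$ to $\Psi_2'$ separately. Integration by parts is valid for each Hermite coefficient of $U$, since these are bounded and Lipschitz in $y$.

The only term of $A$ that fails to commute with $a_i$ is $v_i\partial_{y_i}$, and $a_iv_i-v_ia_i=1-2D_i$. Using $\partial_{y_i}U=\partial_{z_i}U$ and \eqref{eq:B}, the contribution of $A$ is
\[
\sum_i\ip{(a_iA-Aa_i)U}{B_iU}=\sum_i\big(\norm{\chi_iU}^2-2\norm{\chi_iD_iU}^2\big)\ge\cN-2\cV.
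\]

The contribution of $K$ is $-\sum_i\big(\ip{a_iKU}{B_iU}+\ip{a_iU}{KB_iU}\big)$. For $j\ne i$, the $j$th summand of $K$ gives $\ip{|\bar p_j|a_iD_jU}{B_iD_jU}$ in each inner product. This has absolute value at most $s\,\E[|\bar p_j|(D_jU)^2]$. For $j=i$, the identities $a_iD_i=a_i$ and $D_ia_i=0$ leave only $\ip{|\bar p_i|a_iU}{B_iU}$. By \eqref{eq:B} and Lemma~\ref{lem:basic}, the total has absolute value at most $2sd\,\bar\cE+\sqrt{\cN(\cV+\zeta)}$.

The contribution of $R$ is $\sum_i\big(\ip{a_iR}{B_iU}+\ip{a_iU}{B_iR}\big)$, of absolute value at most $s\sqrt d\,\norm R(\sqrt\cN+\sqrt\cV)$. Since $s\sqrt d\le1$, we conclude that
\[
\cN\le\Psi_2'+2\cV+2\sqrt d\,\bar\cE+\sqrt{\cN(\cV+\zeta)}+\norm R\big(\sqrt\cN+\sqrt\cV\big).
\]
Use Young's inequality to absorb $\cN/2$ into the left side, and apply Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:micro}]
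Substitute Lemma~\ref{lem:N} into Lemma~\ref{lem:V}. The coefficient of $\cV$ on the right is at most $Cc$, and can be absorbed when $c$ is small. Since $\norm{g_t^\perp}^2\le2\cV$ and $\norm U^2\le3\norm g^2+\zeta$, a linear combination $\Psi$ of $\Psi_1$ and $\Psi_2$ satisfies
\[
\norm{g_t^\perp}^2\le\Psi'+C\frac\kappa\delta\cE+C\kappa d^2\zeta,\qquad|\Psi|\le C\sqrt d\,\big(\norm g^2+\zeta\big).
\]
By Lemma~\ref{lem:good} and $\Lambda\ge\log(2\kappa d)$, we have $C\kappa d^2\zeta\le e^{-\Lambda}$ when $c$ is small. Fix such a $c$. Then $\kappa/\delta=c^{-3}\kappa^3\sqrt{d\Lambda}$, which gives the claim.
\end{proof}

\section{Query complexity}

The first implementation below is the windowed thinning of \cite{LL26}. We include a short analysis that covers every $\gamma\ge0$.

\begin{proposition}\label{prop:cost}
Consider Algorithm~\ref{alg}, run for time $T$ from a $\beta$-warm start.
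\begin{enumerate}
\item It can be simulated exactly with $O\big(d+T\sqrt L\,(d^{5/4}+\sqrt{d\log\beta})\big)$ partial derivative evaluations in expectation.
\item It can be simulated to total variation error $\eps$ with $dTB$ evaluations in expectation, where $B=\big(2L\log(e+\beta dT\sqrt L/\eps)\big)^{1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, use windows of length $\tau=L^{-1/2}d^{-1/4}$, and evaluate $p$ at the start of each window. Throughout the window, the $i$th flip rate is at most $|p_i|+L\tau\sqrt d$. Propose flips at these constant rates and thin them, at the cost of one partial derivative per proposal. The expected cost of a window is at most $2d+\tau\sqrt d\,\E_{\pi_t}|p|$. Since $\pi_t$ is $\beta$-warm, Jensen's inequality and Lemma~\ref{lem:conc} give $\E_{\pi_t}|p|^2\le4L\log(2^{d/2}\beta)$. Summing over the $\lceil T/\tau\rceil$ windows proves the claim.

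For the second claim, cap each flip rate at $B$, and thin proposals made at rate $B$ per coordinate. The capped and exact processes can be coupled to agree until the exact process makes a flip attributable to the excess rate. Lemma~\ref{lem:conc} gives $\pis(v_ip_i>a)\le e^{-a^2/(2L)}$ for $a>0$. The expected number of such flips is therefore at most
\[
\beta T\sum_i\E(v_ip_i-B)_+\le\beta dT\,\frac LB\,e^{-B^2/(2L)}\le\eps.\qedhere
\]
\end{proof}

The costs in Table~\ref{tab} use the first implementation for cold starts and the second for warm starts.

\end{document}
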